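\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mv}[1]{\mathsf{#1}}

\title{All ascents exponential from valued constraint graphs of treewidth two when two variables can flip together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How sparse can a Boolean valued constraint satisfaction problem (VCSP) be and still defeat every strict local search algorithm?
For algorithms that flip one variable at a time, Kaznatcheev and Volgering showed that pathwidth three is enough, and conjectured that treewidth two always leaves a short ascent to a local peak.
We find the exact treewidth threshold for algorithms that flip up to $k$ variables at a time, for every $k\ge 2$.
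At treewidth one, every assignment to $n$ variables has a $k$-flip ascent of length at most $2n$.
At treewidth two, we construct ternary VCSPs of bounded degree in which all $k$-flip ascents from a designated assignment have length $2^{\Omega(n/k)}$.
Thus the analogue of the conjecture fails for every $k\ge2$.
The conjecture itself, for $k=1$, remains open.
We prove it for constraint graphs in which every 2-connected block is a cycle or has a vertex cover of logarithmic size.
In particular, if every block has a vertex cover of size $b$, then a single-flip ascent of length $O(2^b n)$ always exists, whatever the treewidth.
\end{abstract}

\section{Introduction}

A combinatorial optimization problem on a set $V$ of $n$ Boolean variables can be described by a \emph{fitness function} $f:\{0,1\}^V\to\mathbb{Z}$ that is to be maximized.
Local search also needs a notion of which assignments are adjacent, and the two together form a \emph{fitness landscape}.
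In the \emph{$k$-flip} landscape, two assignments are adjacent when they differ on at most $k$ variables.

The \emph{gain} of a move is the change in fitness that it causes, and a move is \emph{improving} if its gain is positive.
Strict local search makes improving moves until there are none left, at which point it has reached a \emph{$k$-peak}.
We call a sequence of improving moves that ends at a $k$-peak a \emph{$k$-ascent}.
If all $k$-ascents from some assignment are exponentially long, then no rule for choosing among improving moves is efficient.

\subsection{Fitness landscapes from valued constraints}

A Boolean \emph{valued constraint satisfaction problem} (VCSP) presents $f$ as a sum of constraints.
Each constraint is an integer-valued function of a set of variables, called its \emph{scope}.
The instance is \emph{ternary} if all scopes have size at most three.
Its \emph{constraint graph} has vertex set $V$ and joins two variables whenever they share a scope.
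Expanding the constraints into monomials, as in \cite{KV26}, creates no new edges.

A \emph{tree decomposition} is a tree whose nodes are subsets of $V$, called bins.
Every scope must lie in a bin, and the bins containing any given variable must form a nonempty subtree.
The \emph{treewidth} is the least $w$ for which bins of size at most $w+1$ suffice.
The \emph{pathwidth} is defined in the same way, with the tree required to be a path.
Dynamic programming finds a global maximum in polynomial time when the treewidth is bounded \cite{BB73}.
Long ascents in such instances therefore expose a weakness of local search itself.

\subsection{Strict local search and the length of ascents}

Earlier work can be organized around three questions.

The first is when \emph{some} single-flip ascent can be long.
On forests, all $1$-ascents have at most quadratic length, whereas at pathwidth two some are exponential \cite{KCJ20}.
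Even the steepest ascent can be exponential at pathwidth two \cite{KVA25,vM25}.

The second is when \emph{all} single-flip ascents from some assignment can be long.
This happens for Max-Cut of degree four \cite{MT10,MS24}, and for binary constraints of degree three \cite{HHH26}.
The result closest to ours is the controlled doubling construction of Kaznatcheev and Volgering \cite{KV26}, a ternary VCSP of pathwidth three.
They conjectured that it is optimal: at treewidth two, every assignment should have a $1$-ascent of polynomial length.
Their reasoning was that a long ascent already needs bins of size three, and that closing off its shortcuts should cost one more variable per bin.
On the positive side, Cohen et al.~\cite{CJKMV26} showed that a vertex cover of size $b$ guarantees a $1$-ascent of length less than $2^b(n-b+1)$.
Kaznatcheev \cite{K26} gave instances with such a cover in which $\frac{9}{128}2^b(n-b)$ steps are necessary.

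The third is what changes when moves are larger.
Larger moves create shortcuts, but they also remove peaks, so neither upper nor lower bounds transfer automatically.
All ascents can be exponential for 3-swap search on weighted independent sets \cite{GHKM26} and for 2-opt search on tours \cite{HHH26}.
To our knowledge, no construction of treewidth two with all $k$-ascents exponential was known for any $k$.

\subsection{Our contribution}

We determine the treewidth threshold for every $k\ge2$.
Section~\ref{sec:trees} shows that forests always have a $k$-ascent of length at most $2n$ (Proposition~\ref{prop:trees}).
Section~\ref{sec:construction} builds a ternary VCSP of treewidth two, and Section~\ref{sec:exp} proves that all of its $k$-ascents from the all-zero assignment have length $2^{\Omega(n/k)}$ (Theorem~\ref{thm:main}).
The extra variable per bin is therefore unnecessary as soon as two variables can flip together.
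We use the limit on the size of a move in its place.

We do not settle the conjecture for $k=1$.
Section~\ref{sec:blocks} proves it when every block of the constraint graph is a cycle or has a vertex cover of size $O(\log n)$ (Theorem~\ref{thm:blocks}).
This includes all cactus graphs.
It also extends the $O(2^bn)$ bound of \cite{CJKMV26} from a vertex cover of the whole graph to a separate vertex cover of each block.

\section{Short ascents at treewidth one}
\label{sec:trees}

We first show that treewidth two is the least for which a lower bound is possible.
The proof adapts to larger moves the familiar up-then-down argument for supermodular functions (see \cite{T98} for background).

\begin{proposition}
\label{prop:trees}
Let $k\ge1$.
If the constraint graph of a Boolean VCSP on $n$ variables is a forest, then every assignment has a $k$-ascent of length at most $2n$.
\end{proposition}

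\begin{proof}
All scopes have size at most two, so $f$ is a quadratic polynomial.
Working outward from a root of each tree, negate variables so that every quadratic coefficient becomes nonnegative.
This preserves adjacency of assignments.
Identify an assignment with its set of ones.
Then
\begin{equation}
f(Y)+f(Y')\le f(Y\cup Y')+f(Y\cap Y')\qquad\text{for all }Y,Y'\subseteq V.
\label{eq:super}
\end{equation}

Call a set \emph{saturated} if no addition of at most $k$ elements improves it.
At most $n$ improving additions lead to a saturated set.
From there, as long as possible, remove an inclusion-minimal set $D$ among the sets of size at most $k$ whose removal is improving.
This takes at most $n$ further moves.

Each removal preserves saturation.
Indeed, let $Y$ be saturated, let $Z=Y\setminus D$, and let $|U|\le k$.
By \eqref{eq:super},
\[
f(Z\cup U)\le f(Y\cup U)-f(Y)+f\bigl(Y\setminus(D\setminus U)\bigr)\le f\bigl(Y\setminus(D\setminus U)\bigr).
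\]
If $U\cap D=\emptyset$, the last term equals $f(Z)$.
Otherwise it is at most $f(Y)<f(Z)$, by minimality of $D$.

So the final set $Z$ has no improving addition or removal of size at most $k$.
For any $Z'$ adjacent to $Z$, \eqref{eq:super} gives $f(Z')\le f(Z\cup Z')+f(Z\cap Z')-f(Z)\le f(Z)$.
Hence $Z$ is a $k$-peak.
\end{proof}

\section{Treewidth two construction}
\label{sec:construction}

Fix $k\ge2$ and $m\ge1$.
As in \cite{MS24,KV26,HHH26}, our instance $\mathcal{C}_{m,k}$ is a chain of $m$ gadgets in which one run of a gadget causes two runs of the next.

\paragraph{Variables.}
For $1\le i\le m$, gadget $i$ has five \emph{main} variables $x_i,p_i,u_i,v_i,z_i$.
There is one more main variable, $u_0$.
The symbol $x_0$ denotes the constant $1$.
Each main variable has a \emph{size}:
\[
\begin{array}{ll}
\text{size }1: & x_1,\dots,x_m;\\
\text{size }k-1: & u_0,\dots,u_{m-1}\ \text{ and }\ p_1,\dots,p_m;\\
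\text{size }k: & u_m,\quad v_1,\dots,v_m\ \text{ and }\ z_1,\dots,z_m.
\end{array}
\]
The variables of size $k$ are \emph{heavy}, and the other main variables are \emph{light}.
To a main variable of size $s$ we attach a path of $s-1$ new variables, its \emph{copies}.
(Similar padding is used in \cite[Remark~3.2]{GHKM26}.)
There are $n=(4k-1)m+k$ variables in all.

\paragraph{Rules.}
An assignment is \emph{feasible} if every copy equals its predecessor on its path and the following rules hold for $1\le i\le m$:
\begin{align}
x_i=1&\ \Longrightarrow\ u_{i-1}=x_{i-1}, \tag{R1}\label{R1}\\
x_i=0&\ \Longrightarrow\ v_i=u_{i-1}, \tag{R2}\label{R2}\\
x_ip_iu_i&\in\{000,\,100,\,110,\,111,\,001\}, \tag{R3}\label{R3}\\
u_i=0&\ \Longrightarrow\ z_i=v_i. \tag{R4}\label{R4}
\end{align}
Here $x_ip_iu_i$ is a string of three bits.
The all-zero assignment is feasible.

\paragraph{Weights.}
Let $w_i=7\cdot2^{m-i}-6$, so that $w_m=1$ and $w_{i-1}=2w_i+6$.
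Writing $[\,\cdot\,]$ for an indicator, put
\begin{equation}
g=\sum_{i=0}^m w_i\,[x_i=u_i]+\sum_{i=1}^m\Bigl(-(w_i+3)\,x_i+2p_i+2\,[v_i=u_{i-1}]+[z_i=v_i]\Bigr).
\label{eq:g}
\end{equation}
The fitness function of $\mathcal{C}_{m,k}$ is $g$ minus a penalty of $2^{m+5}$ for each violated rule and each violated equality along a path of copies.
Any two values of $g$ differ by at most $w_0+\sum_{i=1}^m(2w_i+8)<21\cdot2^m$.
Hence an improving move from a feasible assignment always leads to a feasible assignment, and its gain is the change in $g$.

\begin{proposition}
\label{prop:width}
The instance $\mathcal{C}_{m,k}$ is ternary, and its constraint graph has treewidth two and maximum degree at most seven.
\end{proposition}

\begin{proof}
For $i=1,\dots,m$ in turn, place the bins
\[
\{x_{i-1},u_{i-1},x_i\},\quad\{u_{i-1},x_i,v_i\},\quad\{x_i,v_i,u_i\},\quad\{x_i,u_i,p_i\}
\]
along a path, omitting the constant $x_0$.
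Attach the bin $\{v_i,u_i,z_i\}$ as a leaf to $\{x_i,v_i,u_i\}$.
For each path of copies, attach its edges as a path of bins, starting from any bin that contains its main variable.
Every scope lies in a bin, and the bins containing any one variable are connected.
So the treewidth is at most two, and the ternary scopes show that it is exactly two.

The neighbours of $x_i$ are among $x_{i-1},u_{i-1},v_i,p_i,u_i,x_{i+1}$.
The neighbours of $u_i$ are among $x_i,p_i,v_i,z_i,x_{i+1},v_{i+1}$ and one copy.
Every other variable has at most five neighbours.
\end{proof}

From now on, we describe a move between feasible assignments by the set $M$ of main variables that it flips.
It is a $k$-flip move exactly when the sizes of these variables sum to at most $k$.
Consequently,
\begin{equation}
\text{$M$ is one heavy variable, or at most two light variables, or a subset of }\{x_1,\dots,x_m\}.
\label{eq:sizes}
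\end{equation}

\begin{table}[t]
\centering
\begin{tabular}{ccclll}
\hline
phase & $x_ip_iu_i$ & $v_i=u_{i-1}$? & next move & variables flipped & gain\\
\hline
0 & 000 & yes & $\mv{call}_i$ & $u_{i-1},\,x_i$ & $1$\\
1 & 100 & no & $\mv{arm}_i$ & $p_i$ & $2$\\
2 & 110 & no & $\mv{call}_{i+1}$ & $u_i,\,x_{i+1}$ & $1$\\
3 & 111 & no & $\mv{record}_i$ & $v_i$ & $\ge1$\\
4 & 111 & yes & $\mv{drop}_i$ & $x_i,\,p_i$ & $1$\\
5 & 001 & yes & $\mv{call}_{i+1}$ & $u_i,\,x_{i+1}$ & $1$\\
\hline
\end{tabular}
\caption{The six phases of gadget $i$.
Each move takes the gadget to the next phase modulo $6$.
The move $\mv{call}_{m+1}$ flips $u_m$ alone.
Counting copies, every move flips at most $k$ variables.}
\label{tab:phases}
\end{table}

Table~\ref{tab:phases} shows the cycle of \emph{phases} that each gadget is meant to follow.
The gains come from \eqref{eq:g}.
For $i\le m$, the move $\mv{call}_i$ gains $w_{i-1}-w_i-(w_i+3)-2=1$, and $\mv{call}_{m+1}$ gains $w_m=1$.
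The move $\mv{drop}_i$ gains $-w_i+(w_i+3)-2=1$, and $\mv{record}_i$ gains $2\pm1$.

One cycle of gadget $i$ flips $u_i$ twice, and each of these flips starts a cycle of gadget $i+1$.
An ascent could try to skip this work by flipping $x_i$ back before $u_i$ has responded.
The two directions are blocked in different ways.
After $x_i$ rises, \eqref{R2} keeps it up until $v_i$ flips, and \eqref{R4} makes $v_i$ wait for $u_i=1$.
After $x_i$ falls, a new call before $u_i$ falls would have to flip $u_{i-1}$, $x_i$ and $p_i$ together.
That move is too large.
This second obstacle links $u_{i-1}$ to $p_i$ without any edge between them, which is what keeps the treewidth at two.

\section{All ascents exponential}
\label{sec:exp}

\begin{theorem}
\label{thm:main}
For every $k\ge2$ and $m\ge1$, the ternary Boolean VCSP $\mathcal{C}_{m,k}$ has $(4k-1)m+k$ variables, treewidth two, maximum degree at most seven, and weights of $O(m)$ bits.
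Every $k$-ascent from its all-zero assignment has length at least $2^{m+1}-1$.
\end{theorem}

Call an assignment \emph{regular} if it is feasible and every gadget is in one of the six phases of Table~\ref{tab:phases}.
We show first that an ascent cannot leave the intended cycles, and then that it cannot stop in the middle of one.

\begin{lemma}
\label{lem:moves}
Every improving $k$-flip move from a regular assignment is one of the following:
\begin{enumerate}
\item a flip of some $z_i$ that makes it equal to $v_i$;
\item $\mv{arm}_i$, $\mv{record}_i$ or $\mv{drop}_i$, made in phase $1$, $3$ or $4$ of gadget $i$, respectively;
\item $\mv{arm}_i$ and $\mv{arm}_j$ together, for two gadgets in phase $1$;
\item $\mv{call}_i$, taking gadget $i$ from phase $0$ to phase $1$ (if $i\le m$), and gadget $i-1$ from phase $2$ to phase $3$ or from phase $5$ to phase $0$ (if $i\ge2$).
\end{enumerate}
In particular, the new assignment is regular.
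\end{lemma}

\begin{proof}
The new assignment is feasible, so the move $M$ satisfies \eqref{eq:sizes}.

\paragraph{Case 1: $M$ is one heavy variable.}
A flip of $z_i$ is improving only if it makes $z_i=v_i$.
A flip of $v_i$ violates \eqref{R2} if $x_i=0$, and violates \eqref{R4} if $u_i=0$.
This leaves phases $3$ and $4$, and in phase $4$ its gain is at most $-2+1<0$.
A flip of $u_m$ is improving only if it makes $u_m=x_m$.
By \eqref{R3}, it then takes $110$ to $111$ or $001$ to $000$, so it is $\mv{call}_{m+1}$.

\paragraph{Case 2: $M$ contains $u_{i-1}$ for some $1\le i\le m$.}
Then $M$ consists of at most two light variables.
Suppose that $x_i\notin M$.
If $x_i=0$, the move violates \eqref{R2}.
If $x_i=1$, then \eqref{R1} forces $x_{i-1}$ to flip with $u_{i-1}$, between the values $00$ and $11$.
For $i=1$ this is impossible because $x_0$ is constant.
For $i\ge2$, rule \eqref{R3} forces $p_{i-1}$ to flip as well, contradicting $|M|\le2$.

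So $M=\{u_{i-1},x_i\}$.
By \eqref{R3}, the string $x_ip_iu_i$ moves between $000$ and $100$.

If it goes from $100$ to $000$, then by \eqref{R1} the move destroys the equality $u_{i-1}=x_{i-1}$.
Its gain is $-w_{i-1}+w_i+(w_i+3)+2=-1$, so it is not improving.

If it goes from $000$ to $100$, then gadget $i$ passes from phase $0$ to phase $1$.
By \eqref{R1}, the move creates the equality $u_{i-1}=x_{i-1}$.
For $i\ge2$, rule \eqref{R3} then shows that gadget $i-1$ goes from $110$ to $111$ or from $001$ to $000$.
This is $\mv{call}_i$.

\paragraph{Case 3: $M$ contains only variables of the forms $x_i$ and $p_i$.}
By \eqref{eq:g}, the gain is a sum of one contribution from each gadget that $M$ meets.
With $u_i$ fixed, rule \eqref{R3} permits only the following changes to $x_ip_iu_i$:
\begin{center}
\begin{tabular}{cll}
\hline
phase & change & contribution\\
\hline
0 & $000\to100$ & $-2w_i-3$\\
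0 & $000\to110$ & $-2w_i-1$\\
1 & $100\to110$ & $+2$\\
2 & $110\to100$ & $-2$\\
1, 2, 3 & any change that lowers $x_i$ & violates \eqref{R2}\\
4 & $111\to001$ & $+1$\\
5 & $001\to111$ & $-1$\\
\hline
\end{tabular}
\end{center}
If $M$ meets one gadget, it must therefore be $\mv{arm}_i$ or $\mv{drop}_i$.
If it meets several, then by \eqref{eq:sizes} it flips one variable in each.
A flip of $x_i$ alone contributes at most $-5$, and a move that contains such a flip contains at most one $p_j$.
So an improving $M$ contains no $x_i$.
It is then a pair $\{p_i,p_j\}$, and both contributions must be $+2$.
\end{proof}

\begin{lemma}
\label{lem:live}
In a regular $k$-peak, every gadget is in phase $0$.
\end{lemma}

\begin{proof}
Take a regular assignment in which some gadget is not in phase $0$, and let $j$ be the largest index of such a gadget.
Then $x_i=0$ for all $i>j$.
If $z_j\ne v_j$, flipping $z_j$ is feasible and improving.
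So assume that $z_j=v_j$.
We check that the next move of gadget $j$ in Table~\ref{tab:phases} is feasible.
All these moves respect \eqref{R3}.

In phase $1$, the variable $p_j$ occurs in no other rule.
In phase $3$, we have $x_j=u_j=1$, so \eqref{R2} and \eqref{R4} do not restrict $v_j$.
In phase $4$, lowering $x_j$ respects \eqref{R2} because $v_j=u_{j-1}$.
If $j<m$, it also respects \eqref{R1} for gadget $j+1$, because $x_{j+1}=0$.

In phases $2$ and $5$, flipping $u_j$ respects \eqref{R4} because $z_j=v_j$.
This is all that is needed if $j=m$.
If $j<m$, the move also raises $x_{j+1}$.
Afterwards $u_j=x_j$, so gadget $j+1$ satisfies \eqref{R1}, and its rule \eqref{R2} is vacuous.
Gadget $j+2$, if it exists, satisfies \eqref{R1} because $x_{j+2}=0$.

In each phase the move is feasible, flips at most $k$ variables and has positive gain.
So the assignment is not a $k$-peak.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
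The structural claims follow from the construction and Proposition~\ref{prop:width}.

Consider any $k$-ascent from the all-zero assignment, and let $c_i$ be the number of times that it makes the move $\mv{call}_i$.
Initially every gadget is in phase $0$, and $\mv{call}_1$ is feasible and improving.
By Lemma~\ref{lem:moves}, no other move is improving at that point.
Hence $c_1\ge1$.

By Lemma~\ref{lem:moves}, every assignment on the ascent is regular, and each move either preserves the phase of a gadget or advances it by one modulo $6$.
By Lemma~\ref{lem:live}, every gadget ends in phase $0$.
Gadget $i$ therefore completes exactly $c_i$ cycles.
Each cycle contains two moves $\mv{call}_{i+1}$, so $c_{i+1}=2c_i$ for $1\le i\le m$.
The ascent has length at least $c_1+\dots+c_{m+1}\ge2^{m+1}-1$.
\end{proof}

\section{Short single-flip ascents from simple blocks}
\label{sec:blocks}

We now return to $k=1$.
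A \emph{block} of a graph is a bridge or a maximal 2-connected subgraph.
A \emph{cactus} is a graph whose blocks are bridges and cycles.
A \emph{vertex cover} is a set of vertices that meets every edge.

\begin{theorem}
\label{thm:blocks}
Consider a Boolean VCSP on $n$ variables, with constraints of any arity.
If every block of its constraint graph is a cycle or has a vertex cover of size at most $b$, then every assignment has a $1$-ascent of length $O(2^bn+n^2)$.
If every block has a vertex cover of size at most $b$, the bound is $O(2^bn)$.
\end{theorem}

The idea is to postpone all work below a cut vertex unless that work helps the cut vertex to flip.
We first define the ascent, then reduce its length to that of one walk in each block, and finally bound these walks.

\paragraph{Rooting the blocks.}
We may assume that $b\ge2$, so bridges and triangles have a vertex cover of size at most $b$.
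Add a dummy variable $r$ that is never flipped, and join it by a zero constraint to one variable in each component.
The \emph{top} of a block is its vertex closest to $r$, and its other vertices are \emph{inner}.
Every original variable $v$ is inner in exactly one block.
The blocks with top $v$ are the \emph{children} of $v$.

Every scope is a clique, and so lies in a block.
We can therefore write $f=\sum_Bf_B$, where $f_B$ depends only on the variables of the block $B$.
For $v\in B$, let $\Delta^B_v$ be the change in $f_B$ that flipping $v$ would cause at the current assignment.
If $B$ has a vertex cover of size at most $b$, let $K_B$ be such a cover together with the top of $B$.
Otherwise let $K_B=B$.

\paragraph{The ascent.}
Let $B$ be a block with top $t$.
The variables \emph{below} $B$ are the inner variables of $B$ and of its descendant blocks.
For each $j\ge1$, we define two sequences of improving flips of these variables, called \emph{round $j$} and \emph{closing $j$}.
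Both are played after $t$ has flipped $j-1$ times.
Both start from the assignment below $B$ that rounds $1,\dots,j-1$ produce from the initial assignment.
Let $\gamma^B_j$ be the value of $\Delta^B_t$ at the end of round $j$.
The sequences will have two properties:
\begin{itemize}
\item[(P1)] Round $j$ is either empty or strictly increases $\Delta^B_t$.
\item[(P2)] After closing $j$, no variable below $B$ has an improving flip, and $\Delta^B_t\le\gamma^B_j$.
\end{itemize}

Suppose that these sequences have been defined for all children of the inner variables of $B$.
For an inner variable $v$, put $\pi^v_j=\sum_C\gamma^C_j$, where $C$ ranges over the children of $v$.
If $v$ has flipped $j-1$ times so far, call it \emph{ready} when
\[
\Delta^B_v+\pi^v_j>0 .
\]
To \emph{fire} a ready variable $v$, play round $j$ of each of its children and then flip $v$.
All these flips are improving.
A \emph{burst} fires one variable repeatedly until it is no longer ready.
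A \emph{trial} performs bursts until no inner variable of $B$ is ready, choosing a variable outside $K_B$ for the next burst whenever one is ready.
A trial is finite, because each of its flips increases the sum of $f_B$ and the functions of the descendant blocks.

To define round $j$ of $B$, consider a trial from its starting assignment.
If this trial strictly increases $\Delta^B_t$, it is round $j$.
Otherwise round $j$ is empty.
This gives (P1).

Closing $j$ performs the same trial in either case.
Then, for each inner variable $v$, it plays closing $j_v$ of every child of $v$, where $j_v-1$ is the number of flips of $v$ so far.
By (P2) for the children, flipping $v$ now has gain at most $\Delta^B_v+\pi^v_{j_v}\le0$, and no lower variable has an improving flip.
The value of $\Delta^B_t$ is the one left by the trial, which is at most $\gamma^B_j$.
This gives (P2).

Our ascent plays closing $1$ of every child of $r$.
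By (P2), it ends at a $1$-peak.
During this ascent, each block plays one round before each flip of its top, and finally one closing.

\paragraph{One walk for each block.}
List, in order, the bursts in $B$ and the flips of its top $t$ that occur in the ascent.
Delete each burst with an even number of firings, and replace each odd burst by a single flip.
Then repeatedly delete two flips of $t$ that are adjacent in the list.
What remains is a walk $\omega_B$ on $\{0,1\}^B$.
Let $\lambda_B$ be its length.
The gain of a flip in $\omega_B$ will always mean its effect on $f_B$.
By (P1), every nonempty round contributes at least one flip to $\omega_B$.

\begin{lemma}
\label{lem:count}
The ascent has length at most $3\sum_B\lambda_B$.
\end{lemma}

\begin{proof}
Suppose that flips $j$ and $j+1$ of a variable $v$ belong to the same burst in $B$.
Their values of $\Delta^B_v$ are opposite, so adding the two readiness conditions gives $\pi^v_j+\pi^v_{j+1}>0$.
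If round $j+1$ of a child $C$ is empty, then $\gamma^C_{j+1}=-\gamma^C_j$.
So round $j+1$ is nonempty for some child $C$ of $v$, and it contributes a flip to $\omega_C$.
Different firings give different rounds.
Hence at most $\sum_C\lambda_C$ firings in the ascent are not the first of their burst.

A burst with $\ell$ firings satisfies $\ell\le2(\ell-1)+[\ell\text{ is odd}]$, and there are at most $\sum_B\lambda_B$ odd bursts.
Every flip of the ascent is the last flip of exactly one firing, so summing over all bursts proves the bound.
\end{proof}

\begin{lemma}
\label{lem:pairs}
Let $B$ be a block.
\begin{enumerate}
\item[(a)] If an inner variable $v$ is not ready at a time when $\Delta^B_v=\delta$, then its next flip in $\omega_B$ has gain greater than $\delta$.
\item[(b)] Any two successive flips of the same variable in $\omega_B$ have positive total gain.
\end{enumerate}
\end{lemma}

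\begin{proof}
(a) The variable $v$ is ready when $\Delta^B_v$ exceeds a threshold that changes only during bursts of $v$.
At the given time, this threshold is at least $\delta$.
An even burst starts with $v$ ready and ends with $v$ not ready, at the same value of $\Delta^B_v$.
It therefore raises the threshold.
So the next odd burst starts with $\Delta^B_v>\delta$.

(b) After an odd burst of gain $\delta$, an inner variable $v$ is not ready and $\Delta^B_v=-\delta$.
Part (a) then gives the claim for $v$.
Now take two successive flips of the top $t$ in $\omega_B$, and let the first have gain $\delta$.
Just after it, $\Delta^B_t=-\delta$.
The part of $\omega_B$ between the two flips is nonempty and comes from whole rounds.
By (P1), it raises $\Delta^B_t$ strictly above $-\delta$.
\end{proof}

\begin{lemma}
\label{lem:cover}
If $B$ has a vertex cover of size at most $b$, then $\lambda_B\le(2^{b+1}+2)\,|B|$.
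\end{lemma}

\begin{proof}
Write $K=K_B$ and $I=B\setminus K$.
Then $|K|\le b+1$, and for a fixed assignment to $K$, the function $f_B$ is affine in the variables of $I$.

A \emph{checkpoint} is a position of $\omega_B$, other than its start, that comes just before a flip of a variable in $K$.
Each checkpoint corresponds to a time in the ascent with the same assignment to $B$ and with no variable of $I$ ready.
If the flip is of an inner variable, take the start of its burst and use the priority rule for trials.
If it is of the top, then the preceding flip in $\omega_B$ is the last odd burst of a round, and we take the end of that round.

Suppose that two checkpoints have the same assignment to $K$.
Let $J\subseteq I$ be the set of variables on which they differ, and let $\delta_v$ be the value of $\Delta^B_v$ at the first of them.
Since $f_B$ is affine on $I$, the total gain between the checkpoints is $\sum_{v\in J}\delta_v$.

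Now add up the same gains one variable at a time.
Each variable outside $J$ flips an even number of times, so by Lemma~\ref{lem:pairs}(b) it contributes at least zero.
Some variable of $K$ does flip, and its contribution is positive.
For $v\in J$, the first flip gains more than $\delta_v$ by Lemma~\ref{lem:pairs}(a), and the remaining flips pair up with nonnegative total gain.
So the total gain exceeds $\sum_{v\in J}\delta_v$, a contradiction.

Thus $\omega_B$ has at most $2^{b+1}+1$ flips in $K$.
They divide the rest of the walk into at most $2^{b+1}+2$ stretches.
Each variable of $I$ flips at most once in a stretch, since two successive flips there would have total gain zero.
Hence $\lambda_B\le(2^{b+1}+2)(|I|+1)$.
\end{proof}

For cycles, we need a version of the quadratic bound for constraint graphs of degree two \cite{KCJ20,K20} that applies to $\omega_B$, which need not be an ascent.

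\begin{lemma}
\label{lem:cycle}
If $B$ is a cycle of length $\ell\ge4$, then $\lambda_B\le7\ell^2$.
\end{lemma}

\begin{proof}
The function $f_B$ is quadratic.
Up to an affine function, it can be written as $\sum_ea_e[e\text{ is satisfied}]$ with $a_e\ge0$, where each edge $e$ asks either that its ends be equal or that they differ.
Call the change in this sum the \emph{edge gain} of a flip.
Affine terms cancel over two successive flips of a variable, so Lemma~\ref{lem:pairs}(b) also holds for edge gains.

A flip toggles two edges, with weights $a\ge a'$.
Call it a \emph{merge} if both become satisfied, a \emph{split} if both become unsatisfied, and a \emph{shift} otherwise.
The respective edge gains are $a+a'$, $-(a+a')$ and $\pm(a-a')$.
By Lemma~\ref{lem:pairs}(b), only the first flip of a variable can be a split.
Counting unsatisfied edges then shows that there are at most $3\ell/2$ merges.

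Consider a flip with nonpositive edge gain that is not the first flip of its variable.
Its edge gain is at most $-(a-a')$.
So the previous flip of that variable had edge gain greater than $a-a'$, and was a merge.
Hence at most $\ell+3\ell/2$ flips have nonpositive edge gain.

Rank the edges from $1$ to $\ell$ in nondecreasing order of weight, and let $\Phi\le\ell^2$ be the sum of the ranks of the unsatisfied edges.
A flip with positive edge gain lowers $\Phi$ by at least one, and any other flip raises it by at most $2\ell$.
Therefore $\lambda_B\le 5\ell/2+\ell^2+5\ell^2\le7\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Each original variable is inner in exactly one block, so $\sum_B|B|\le2n$.
By Lemma~\ref{lem:cover}, the blocks with a vertex cover of size at most $b$ contribute $O(2^bn)$ to $\sum_B\lambda_B$.
Any remaining blocks are cycles of length at least four, and by Lemma~\ref{lem:cycle} they contribute $O(n^2)$.
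Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Discussion}

For every fixed $k\ge2$, the treewidth at which all strict $k$-flip local search can fail is exactly two.
Forests always have a linear ascent, while treewidth two can force exponentially many steps.
The lower bound covers every rule for choosing improving moves, including rules that try single flips first and use larger moves only to escape from $1$-peaks.
It also shows that a proof of the conjecture of Kaznatcheev and Volgering must use a property of single flips that already fails for pairs.

For single flips, Theorem~\ref{thm:blocks} restricts where a counterexample can be found.
A chain of bounded-size gadgets that meet only in cut vertices or bridges always has an ascent of linear length, whatever the gadgets are.
In this sense, the two links between consecutive gadgets in the controlled doubling construction \cite{KV26} cannot be reduced to one.
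A counterexample of treewidth two would need blocks that are not cycles and whose vertex cover number is not $O(\log n)$.

Besides the single-flip conjecture, two questions remain.
Our tree decomposition branches, and our rules are ternary.
For $k\ge2$, can all $k$-ascents be exponential at pathwidth two?
And can they be exponential at treewidth two with only binary constraints?

\end{document}
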